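# How Many Items Replace the Continuous Variable of a 0-1 Knapsack Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0-1 knapsack problem with a single continuous variable (KPC), capacity can be bought or sold within given bounds. Coding this variable in binary yields a standard knapsack problem, but the code is approximate in general and its length depends on the data. We ask how many additional items are needed if the $n$ original items keep their weights and the value of every selection must be reproduced exactly. The worst-case answer is $(\frac12+o(1))\,n\log_2 n$. The upper bound holds for arbitrary real data. The lower bound holds for integer data, even if the capacity and all profits may be changed. The upper bound is an existence result; for rational data we construct $O(n^2)$ suitable items in polynomial time. The main step shows that the positive values of any linear form on $\{-1,0,1\}^d$ are subset sums of $(\frac12+o(1))\,d\log_2 d$ positive numbers.

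**Keywords:** 0-1 knapsack problem with a single continuous variable, exact reformulation, subset sums, reverse Minkowski theorem, lattice reduction

## 1 Introduction

The KPC differs from the standard 0-1 knapsack problem (KP) by a variable $s\in[l,u]$ that changes the capacity at a linear price. Its polyhedron was studied by Marchand and Wolsey [14]. An exact algorithm is given in Lin et al. [12], and approximation algorithms in Zhao and Li [18].

Büther and Briskorn [2] propose to turn the KPC into a KP by adding items that stand for unused capacity. Their binary code has about $\log_2(10^k(u-l))$ items for precision $10^{-k}$. They want the code to be as short as possible, and they ask whether the precision can be chosen so that nothing is lost. For rational data a grid based on a common denominator is exact, but the length of this code is not bounded in terms of the number $n$ of items. For real data there may be no exact grid.

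A code, however, need not cover a grid. It only has to cover the amounts of capacity that selections of items actually leave unused. We therefore ask how long an exact code must be as a function of $n$ alone.

Representing a given set by subset sums of a short list is studied in Moulton [16] and Collins et al. [4]; for signed sums see Candela and Helfgott [3]. Our set may have exponential size, and the difficulty is that weights must be positive. The unused capacity can be tiny because large numbers cancel, and positive items cannot imitate cancellation. We know of no earlier treatment of this case. Two lines of work come closest.

The first is weight reduction. The signs of a linear form on the cube can be realized with coefficients of $(\frac12+o(1))\,n\log_2 n$ bits, and this is optimal, see Håstad [9]. That replacement does not preserve values. To preserve them, one can use the decomposition of Frank and Tardos [6] into $O(n)$ integer forms and code each form in binary. This leads to $O(n^2\log n)$ items, or $O(n^3)$ in polynomial time.

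The second concerns sequences of positive subset sums in which each term is at least twice the previous one. For $n$ real numbers the longest such sequences have length $(\frac12+o(1))\,n\log_2n$. These bounds go back to Goemans and Goldmann, see [7, 8]. For $m$ positive numbers the length is at most $m$. This gives a lower bound for codes, but no construction.

We show that asymptotically nothing more is needed: representing all positive values exactly costs, in the worst case, no more than reaching their orders of magnitude. Section 2 states the model and gives two reductions. Section 3 proves the upper bound, which is our main result. Section 4 gives the polynomial-time construction, section 5 the lower bound, and section 6 our conclusions.

## 2 Model Formulation and Two Reductions

Let $p,w\in\mathbb R^n_{>0}$, $b,c>0$ and $l<u$. The KPC is

$$\max\{\,p\cdot x-cs \;:\; w\cdot x\le b+s,\ x\in\{0,1\}^n,\ l\le s\le u\,\}.$$

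Put $U=u-l$. A selection $x$ is *feasible* if $w\cdot x\le b+u$. Its value under the best choice of $s$ is

$$F(x)=p\cdot x-cu+c\min\{U,\ b+u-w\cdot x\}.\tag{1}$$

An *exact reformulation* is a KP consisting of the original items, with unchanged weights, and additional items of positive weight, such that

- a selection $x$ of original items fits if and only if it is feasible, and
- for feasible $x$, the largest total profit of a completion of $x$ by additional items equals $F(x)$ plus a constant.

Profits and capacity are arbitrary. We call the reformulation *plain* if it has the form used in [2]: the capacity is $b+u$, the original profits are unchanged, and the additional items have weights $a_i$ with $\sum a_i\le U$ and profits $ca_i$. Our constructions are plain, while our lower bound covers all exact reformulations.

From now on $\log=\log_2$, and $\|\cdot\|$ is the Euclidean norm. For a finite list $A$, let $\Sigma(A)$ be the set of its subset sums, including $0$. A *code* for a set $S$ is a list $A$ of positive numbers with $S\subseteq\Sigma(A)$. For a nonzero linear form $\varphi$ on $\mathbb R^d$ define

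$$X_\varphi=\{v\in\{-1,0,1\}^d:\varphi(v)>0\},\qquad S_\varphi=\varphi(X_\varphi).$$

We often use the inequality

$$\log a\le\log\lambda+a/\lambda\qquad(a,\lambda>0).\tag{2}$$

**Lemma 1.** *Let $\varphi(x,\alpha,\beta)=w\cdot x-\alpha(b+l)-\beta(b+u)$ on $\mathbb R^{n+2}$. A code of length $m$ for $S_\varphi$ yields a plain exact reformulation with at most $m+\lceil\log m\rceil+2$ additional items.*

*Proof.* Put $k=\lceil\log m\rceil+1$ and $\delta=U/2^k$. Replace each entry of the code by its remainder modulo $\delta$, and drop zeros. The remainders total less than $U/2$. Append the $k$ numbers $\delta,\delta,2\delta,\dots,2^{k-2}\delta$, whose subset sums are the multiples of $\delta$ in $[0,U/2]$. Every $t\in S_\varphi$ with $t\le U/2$ is still a subset sum. Append one more number to make the total $U$.

Let $t=\min\{U,b+u-w\cdot x\}$ for a feasible $x$. Either $t\in\{0,U\}$, or both $t$ and $U-t$ lie in $S_\varphi$. In the latter case the smaller of the two is a subset sum, and so is the other by complementation. Hence the largest total weight of additional items that fits with $x$ is $t$. The claim follows from (1). □

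The second reduction removes negative numbers from a representation at little cost. A *block* is a triple $(g,h,A)$ with $g>0$, an integer $h\ge0$, and a list $A$ of reals of any sign. Its *range* and its *top* are

$$Y=\{0,g,2g,\dots,(2^h-1)g\}+\Sigma(A),\qquad T=2^hg.$$

**Lemma 2.** *Let $(g_i,h_i,A_i)$, $i=1,\dots,J$, be blocks with $g_1\le\dots\le g_J$, ranges $Y_i$ and tops $T_i$. Let $P_i\ge2$, $M_0=0$ and $M_i=P_i\max\{M_{i-1},T_i\}$. Let $S\subset(0,\infty)$, and suppose that*

*(i) each $t\in S$ lies in $\sum_{i:\,g_i\le t}Y_i$, and*

*(ii) $Y_1+\dots+Y_i\subseteq[-M_i,M_i]$ for all $i$.*

*Put $m=\sum_i(h_i+|A_i|+\log P_i)$. Then $S$ has a code of length at most $m+O(J\log(2m/J))$. For rational blocks and $P_i$, it can be computed in time polynomial in $m$ and their encoding length.*

*Proof.* We divide the blocks into consecutive phases. The threshold $\tau_k$ of phase $k$ is the value $g_i$ of its first block. Block 1 opens phase 1. During phase $k$, block $i$ opens the next phase if $g_i\ge8\tau_k$ and $T_i>M_{i-1}$.

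Among the blocks of phase $k$ with $g_i<8\tau_k$, choose one with largest top. Call it the *leader*, and denote its first two parameters by $g,h$. Let $\bar M_k$ be the last $M_i$ of the phase and $\Pi_k$ the product of its $P_i$. The first block of the phase has $M_{i-1}<T_i\le2^hg$. Every other block has $T_i\le\max\{2^hg,M_{i-1}\}$. Therefore

$$\tau_k\le\bar M_k\le\Pi_k2^hg.\tag{3}$$

Let $C_k$ consist of all entries of the lists $A_i$ of the phase, together with $g_i,2g_i,\dots,2^{h_i-1}g_i$ for each of its blocks other than the leader. The sum of the ranges of the phase lies in $g\mathbb Z+\Sigma(C_k)$. Let $\bar Y_k$ be the sum of all ranges in phases $1,\dots,k$.

Starting with empty lists $B_0,E_0$, define

$$\nu_k=|C_k|+|B_{k-1}|+1,\qquad \delta_k=\frac{g}{16\nu_k}<\frac{\tau_k}{2\nu_k},$$

$$B_k=(\delta_k,2\delta_k,\dots,2^{H_k-1}\delta_k,\,-2^{H_k}\delta_k),$$

where $H_k$ is the least integer with $2^{H_k}\delta_k>2\bar M_k$. The list $E_k$ consists of

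- the list $E_{k-1}$,
- the entries of $B_{k-1}$ in $(0,\tau_k/8]$, and
- the remainders in $[0,\delta_k)$, modulo $\delta_k$, of the other entries of $B_{k-1}$ and of all entries of $C_k$.

Its entries are nonnegative. By induction their total is at most $\tau_k/8+\tau_k/4+\tau_k/2\le\tau_k$.

We claim that

$$\bar Y_k\subseteq\delta_k\mathbb Z+\Sigma(E_k)\qquad\text{and}\qquad\bar Y_k\subseteq\Sigma(B_k)+\Sigma(E_k).$$

The first inclusion follows from the second one for $k-1$, since $g\in\delta_k\mathbb Z$. If $z\delta_k+e\in\bar Y_k$ with $e\in\Sigma(E_k)$, then $|z|\delta_k\le\bar M_k+\tau_k\le2\bar M_k$. Thus $|z|<2^{H_k}$, which gives the second inclusion.

The code consists of the positive entries of $E_k$ and $B_k$ for the last phase and, for each earlier phase $k$, the at most three entries of $B_k$ in $(\tau_{k+1}/8,\tau_{k+1})$.

Let $t\in S$. By (i) we have $t\ge\tau_1$, and $t\in\bar Y_k$ for the last $k$ with $\tau_k\le t$. Write $t=z\delta_k+e$ with $e\in\Sigma(E_k)$. Since $e\le\tau_k\le t$, we get $0\le z\delta_k\le t$. The binary expansion of $z$ thus uses only positive entries of $B_k$ that are at most $t$. These occur in the code in addition to $E_k$, so $t$ is represented.

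It remains to count. By (3), $H_k\le h+\log\Pi_k+\log\nu_k+6$. Put $\nu=\sum_k(|C_k|+|B_k|+1)$, so that $\nu\ge\sum_k\nu_k$. Inequality (2) with $\lambda=2m/J\ge2$ gives

$$\nu\le m+8J+J\log\lambda+\nu/\lambda.$$

Hence $\nu\le m+O(J\log\lambda)$, and the code has at most $\nu+3J$ entries. All steps are explicit, which gives the running time. □

## 3 Exact Coding with Few Items

We now construct blocks for $S_\varphi$. Padding $\varphi$ with zero coefficients, we may assume that $d$ is large.

The vectors of $X_\varphi$ will be inserted into an auxiliary lattice in order of increasing value. Each halving of its determinant costs about one item, and a volume bound allows only about $\frac12d\log d$ halvings. To represent a vector, we undo the insertions. This produces carries, which we keep small by random choices.

### 3.1 Two Sampling Lemmas

Lattices need not have full rank. Determinants are taken in the linear span, with $\det\{0\}=1$. A sublattice $R\subseteq L$ is *primitive* if $R=L\cap\operatorname{span}R$. In that case $L/R$ denotes the orthogonal projection of $L$ onto $R^\perp$, and $\det L=\det R\cdot\det(L/R)$.

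The first lemma adds a balancing condition to the covering argument of Erdős and Rényi [5].

**Lemma 3.** *Let $L\subset L'$ be lattices with finite index $I\ge2$, and suppose that each coset of $L$ in $L'$ contains a vector of norm at most $\rho$. There is a list $A$ of at most $\log I+O(\log\log 2I)$ vectors of $L'$, each of norm at most $|A|\rho$, such that for every coset $\gamma$ the set $\Sigma(A)\cap\gamma$ carries a probability distribution with mean zero.*

*Proof.* Let $\Gamma$ be the group of cosets. Let $k$ be the least positive integer with $\mu:=2^k/I\ge32(k+1)^3$. Choose $a_1,\dots,a_k,\gamma\in\Gamma$ independently and uniformly, and put

$$\Phi_\gamma=\Big\{y\in\{0,1\}^k:\sum_j y_ja_j=\gamma\Big\}.$$

The events $y\in\Phi_\gamma$ have probability $1/I$ and are pairwise independent. Write $\hat y=(1,2y_1-1,\dots,2y_k-1)$ and $G=\mu^{-1}\sum_{y\in\Phi_\gamma}\hat y\hat y^{\mathsf T}$. The expectation of $G$ is the identity, and each entry has variance at most $1/\mu$. By Markov's inequality, with probability at least $7/8$ the Frobenius distance from $G$ to the identity is at most $1/(2\sqrt{k+1})$.

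In that event let $e=(1,0,\dots,0)$ and $f=G^{-1}e$. Then $\|f-e\|\le1/\sqrt{k+1}$. The weights $\lambda_y=\langle f,\hat y\rangle/\mu$ are therefore nonnegative, and $\sum_{y\in\Phi_\gamma}\lambda_y\hat y=e$. They form a distribution on $\Phi_\gamma$ in which every bit has mean $\frac12$.

Fix $a_1,\dots,a_k$ such that this distribution exists for at least $7/8$ of all $\gamma$. Replace them by representatives of norm at most $\rho$, and append $a_0=-\sum_ja_j$. Call a coset *good* if the subset sums in it carry a distribution with mean zero. If both $\gamma$ and $\gamma-a_0$ have the distribution just found, then $\gamma$ contains random subset sums with means $-a_0/2$ and $a_0/2$, so it is good. Hence the fraction $\varepsilon$ of bad cosets is at most $1/4$.

Now append $a$ and $-a$, where $a$ is a short representative of a uniformly random coset. Good cosets stay good, and $\gamma$ becomes good if both $\gamma+a$ and $\gamma-a$ were good. So for some $a$ the new bad fraction is at most $2\varepsilon^2$. After $\lceil\log\log I\rceil$ such rounds it is less than $1/I$, and no bad coset remains. □

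A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [17]: if all sublattices of a lattice $R$ of rank $k$ have determinant at least $1$, then

$$\sum_{y\in R\setminus\{0\}}e^{-\pi t^2\|y\|^2}\le\tfrac12\qquad\text{for }t\ge10(\log k+2).\tag{4}$$

The next lemma follows by the smoothing argument of Micciancio and Regev [15].

**Lemma 4.** *Let $R\subset\mathbb R^r$ be stable, let $P_R$ be the orthogonal projection onto its span, and put $\zeta=10(\log r+2)\sqrt{\lceil\log4r\rceil}$. Each coset of $R$ in its span carries a random vector $\xi$ with*

$$\mathbb E\,e^{\langle\theta,\xi\rangle}\le(1+1/r)\,e^{\zeta^2\|P_R\theta\|^2/2}\qquad\text{for all }\theta\in\mathbb R^r.$$

*Proof.* The dual lattice $R^*$ is stable, since a primitive sublattice $R'\subseteq R^*$ has the same determinant as $R\cap R'^\perp$. Apply (4) to $R^*$ with $t=10(\log r+2)$, and raise each term to the power $\lceil\log4r\rceil$. This gives

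$$\sum_{y\in R^*\setminus\{0\}}e^{-\pi\zeta^2\|y\|^2}\le\frac1{4r}.$$

By Poisson summation, the sum of $e^{-\pi\|\xi\|^2/\zeta^2}$ over any coset lies within a factor $1\pm\frac1{4r}$ of $\zeta^{\operatorname{rank}R}$. Choose $\xi$ with probability proportional to this summand. Completing the square shows that $\mathbb E\,e^{\langle\theta,\xi\rangle}$ equals $e^{\zeta^2\|P_R\theta\|^2/(4\pi)}$ times a ratio of two such sums. The ratio is at most $1+1/r$. □

### 3.2 Building the Lattice

Put

$$\ell=\log d,\qquad K=2^{\sqrt{\ell\log\ell}},\qquad D=d\sqrt{\ell/\log\ell}.$$

Note that $D=d\ell/\log K$ and $D\log\ell=d\log K$.

We maintain orthonormal *axes* $e_1,e_2,\dots$, a linear map $\Psi$ from their span to $\mathbb R^d$, and a lattice $L$ in their span. Each axis satisfies $\Psi e_i=\kappa_iv_i$ for some $v_i\in X_\varphi$ and $\kappa_i\in[1,K]$. We call $L$ *admissible* if $\Psi L\subseteq\mathbb Z^d$ and every sublattice of $L\cap\ker\Psi$ has determinant at least $1$.

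Initially there are no axes and $L=\{0\}$. We process the vectors $v\in X_\varphi$ in order of nondecreasing $\varphi(v)$. Given $v$, take a new trial axis $e$, and for $\kappa\in[1,K]$ define

$$L_\kappa=L\oplus\mathbb Z\,e/\kappa,\qquad\Psi(e/\kappa)=v.$$

Identify $L_\kappa$ with the group $L\oplus\mathbb Z$. Then the kernel of $\Psi$ does not depend on $\kappa$, and the determinant of each subgroup is continuous and nonincreasing in $\kappa$.

A sublattice $R\not\subseteq L$ has $\det R\ge\det(R\cap L)/\kappa$. So if $L$ is admissible, then so is $L_1$. Let $\kappa$ be the largest value in $[1,K]$ for which $L_\kappa$ is admissible.

If $\kappa<K$, then the kernel contains a sublattice $R\not\subseteq L$ of determinant exactly $1$. Indeed, only finitely many sublattices have determinant below $1$ at parameter $K$, so one of them violates admissibility at parameters arbitrarily close to $\kappa$. By admissibility, $R$ is stable and primitive. The projection $L_\kappa/R$ is admissible as well, because the sublattices of its kernel are the $R'/R$ with $R\subseteq R'\subseteq L_\kappa\cap\ker\Psi$, and $\det(R'/R)=\det R'$.

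We distinguish three types of steps.

- **Type A:** $\kappa=K$. Keep the axis and replace $L$ by $L_\kappa$.
- **Type B:** $\kappa<K$ and $R$ has rank at least $2$. Keep the axis and replace $L$ by $L_\kappa/R$.
- **Type C:** $\kappa<K$ and $R$ has rank $1$. Then $R$ is generated by a unit vector $qe/\kappa-y$, with an integer $1\le q\le K$ and $y\in L$, $\|y\|\le1$. Discard the axis and replace $L$ by $L+\mathbb Z\,y/q$.

Type C also preserves admissibility. Orthogonal projection onto $R^\perp$ maps the new lattice bijectively onto $L_\kappa/R$, leaves the values of $\Psi$ unchanged, and does not increase determinants.

We record two properties. First, after $v$ has been processed, the lattice contains a vector $y_v$ with

$$\Psi y_v=v,\qquad\|y_v\|\le1.\tag{5}$$

According to the type, it is $e/\kappa$, the projection of $e/\kappa$, or $y/q$. Second, the lattices $R$ of the type B steps are mutually orthogonal, since after such a step all later lattices lie in $R^\perp$.

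Consider the type C steps that actually enlarge $L$. Between consecutive kept axes, and after the last one, divide them into consecutive *batches* of $\lceil\ell\rceil$ steps, allowing one shorter batch at the end. Let $I_\beta$ be the index by which batch $\beta$ enlarges $L$, and let $r$ be the final number of axes.

**Lemma 5.** *There are $O(D)$ axes and $O(D)$ batches, and*

$$\sum_{i=1}^r\log\kappa_i+\sum_\beta\log I_\beta\le\tfrac12d\ell+O(D\log\ell).$$

*Proof.* A step of type A or B divides $\det L$ by $\kappa$, and batch $\beta$ divides it by $I_\beta$. So the left side equals $\log(1/\det L)$ for the final lattice $L$.

Let $N=L\cap\ker\Psi$. Then $\det L\ge\det(L/N)$. The map $\Psi$ takes $L/N$ bijectively onto a sublattice of $\mathbb Z^d$, whose determinant is at least $1$. The squared singular values $\alpha_1,\dots,\alpha_d$ of $\Psi$ sum to $\sum_i\kappa_i^2\|v_i\|^2\le rK^2d$. In any dimension, $\Psi$ expands volume by at most $\prod_j(1+\alpha_j)^{1/2}$. The inequality of arithmetic and geometric means gives

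$$1/\det L\le(1+rK^2)^{d/2}.\tag{6}$$

Type A raises the rank of $L$ by one, type B lowers it, and type C preserves it. Hence at least $r/2$ steps are of type A, and $1/\det L\ge K^{r/2}$. With (6) we obtain

$$r\le2d+d\log(2r)/\log K.$$

For large $d$ this implies $r\le d^2$, and then $r=O(D)$. Substituting into (6) proves the stated inequality.

Each step in a batch at least halves the determinant, so there are $O(d\ell)$ such steps. They form at most $r+O(d)$ batches. □

### 3.3 Extracting the Code

**Theorem 1.** *For every nonzero real linear form $\varphi$ on $\mathbb R^d$, $d\ge3$, the set $S_\varphi$ has a code of length at most*

$$\tfrac12d\log d+O\big(d\sqrt{\log d\,\log\log d}\big).$$

*Consequently, every KPC with $n\ge3$ items and real data has a plain exact reformulation with at most $\frac12n\log n+O(n\sqrt{\log n\log\log n})$ additional items.*

*Proof.* Call the steps of types A and B, and the batches, *events*, and order them in time. The first event is of type A. We regard all lattices as lying in $\mathbb R^r$.

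*Lists for the batches.* Suppose batch $\beta$ adjoins the vectors $y_j/q_j$. Reducing coefficients from the last step to the first shows that every coset of the old lattice in the new one has a representative $\sum_jk_jy_j/q_j$ with $0\le k_j<q_j$. Its norm is at most $\lceil\ell\rceil$. Moreover, $I_\beta\le K^{\lceil\ell\rceil}$. Lemma 3 therefore supplies a list $A_\beta$ with

$$|A_\beta|\le\log I_\beta+O(\log\ell),\qquad W_\beta:=\sum_{a\in A_\beta}\|a\|\le\ell^{O(1)}.$$

With $\zeta$ as in lemma 4, define

$$W_{\beta i}=\sum_{a\in A_\beta}|\langle a,e_i\rangle|,\qquad\sigma_i^2=\zeta^2+\sum_\beta W_{\beta i}^2.$$

The triangle inequality gives $\sum_iW_{\beta i}^2\le W_\beta^2$, so $\sum_i\sigma_i^2\le D\ell^{O(1)}$. Taking for $\lambda$ in (2) a sufficiently large fixed power of $\ell$, we get

$$\sum_i\log\sigma_i=O(D\log\ell).\tag{7}$$

Put $Z_i=\kappa_i\big(1+\sigma_i\sqrt{2\ln(7r)}\big)$ and $h_i=\lfloor\log Z_i\rfloor+1$.

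*Representing a vector.* Fix $v\in X_\varphi$, and consider the events that have begun by the time $v$ has been processed. The vector $y_v$ of (5) lies in the lattice at the end of the last of them. Starting with $y=y_v$, we undo these events in reverse order, always keeping $y$ in the current lattice.

- To undo batch $\beta$, draw $\xi_\beta\in\Sigma(A_\beta)$ with mean zero from the coset of $y$, as in lemma 3. Replace $y$ by $y-\xi_\beta$.
- To undo the type A step with axis $e_i$, write $y=y'+z_ie_i/\kappa_i$, with $z_i\in\mathbb Z$ and $y'$ in the previous lattice. Replace $y$ by $y'$.
- To undo a type B step, note that the vectors $\xi\in\operatorname{span}R$ with $y+\xi\in L_\kappa$ form a coset of $R$. Draw $\xi$ by lemma 4 and replace $y$ by $y+\xi$, which leaves $\Psi y$ unchanged. Then proceed as for type A.

The process ends at $y=0$. Every outcome therefore satisfies

$$v=\sum_iz_iv_i+\sum_\beta\Psi\xi_\beta,\tag{8}$$

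where the sums run over the events undone.

The number $\Delta_i=z_i/\kappa_i-\langle y_v,e_i\rangle$ is a signed sum of the $i$-th coordinates of the random vectors drawn before $z_i$ is read. Conditionally on the earlier draws, batch $\beta$ contributes a factor of at most $e^{\theta^2W_{\beta i}^2/2}$ to $\mathbb E\,e^{\theta\Delta_i}$, by Hoeffding's lemma. A type B step contributes at most $(1+1/r)e^{\theta^2\zeta^2\|P_Re_i\|^2/2}$. The lattices $R$ are mutually orthogonal, so $\sum_R\|P_Re_i\|^2\le1$. Hence

$$\mathbb E\,e^{\theta\Delta_i}\le3e^{\theta^2\sigma_i^2/2}\qquad(\theta\in\mathbb R).$$

By Chernoff's bound, $|\Delta_i|>\sigma_i\sqrt{2\ln(7r)}$ has probability at most $6/(7r)$. So some outcome satisfies (8) with $|z_i|\le Z_i<2^{h_i}$ for all $i$. Note that the lists $A_\beta$ and the numbers $h_i$ do not depend on $v$.

*The blocks.* We form one block per event, in time order.

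- Axis $i$ gets $g=\varphi(v_i)$, $h=h_i$, the one-entry list $(-2^{h_i}\varphi(v_i))$, and the factor $P=2$.
- Batch $\beta$ gets the value $g$ of the latest preceding axis, $h=0$, the list $\varphi(\Psi A_\beta)$, and the factor $P=2+W_\beta$.

The values $g$ are nondecreasing, and all events in (8) have $g\le\varphi(v)$. Applying $\varphi$ to (8) proves condition (i) of lemma 2.

We check condition (ii) by induction. The range of an axis block lies in $[-T,T]$, so the factor $2$ suffices. For a batch, let $M$ be the bound reached just before it. Since all factors are at least $2$, the number $M$ is at least the sum of all earlier tops. Thus $M\ge\sum_i\kappa_i\varphi(v_i)$, summed over the earlier axes. Each $a\in A_\beta$ lies in the span of these axes, so $|\varphi(\Psi a)|\le\|a\|M$. Hence the factor $2+W_\beta$ suffices.

*Counting.* There are $J=O(D)$ blocks, and $h_i\le\log\kappa_i+\log\sigma_i+O(\log\ell)$. By lemma 5 and (7), the quantity $m$ of lemma 2 satisfies

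$$m\le\tfrac12d\ell+O(D\log\ell).$$

By (2), $J\log(2m/J)\le J\log\ell+2m/\ell=O(D\log\ell)$. Lemma 2 now gives the first assertion, and lemma 1 gives the second. □

## 4 Exact Coding in Polynomial Time

The construction of section 3 inspects all of $X_\varphi$. Lattice reduction avoids this at the price of a longer code.

**Theorem 2.** *For a KPC with rational data, a plain exact reformulation with $O(n^2)$ additional items can be computed in deterministic polynomial time.*

*Proof.* By lemma 1 it suffices to find a code of length $O(d^2)$ for $S_\varphi$. We may assume that $\varphi$ has integer coefficients and that $d$ is large. Put $Q=2^d$. Stars denote Gram–Schmidt vectors.

For $\tau=1,2,4,\dots$, up to the first $\tau\ge\|\varphi\|_1$, compute an LLL-reduced basis $f_1,\dots,f_d$ of $\mathbb Z^d$ for the norm

$$\|v\|_\tau^2=\|v\|^2+\varphi(v)^2/\tau^2.$$

This takes polynomial time and guarantees $\|f_j\|_\tau\le2^{(d-1)/2}\|f_k^*\|_\tau$ for $j\le k$, see Lenstra et al. [11]. Let $k$ be the last index with $\|f_k^*\|_\tau\le\sqrt{d+1}$, or $0$ if there is none. Then $f_1,\dots,f_k$ have $\tau$-norm at most $Q$, and their span contains every integer vector of $\tau$-norm at most $\sqrt{d+1}$.

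Scan these vectors in order of increasing $\tau$, and keep each one that is linearly independent of those already kept. For the last $\tau$ they span $\mathbb R^d$. We thus obtain $v_1,\dots,v_d$, found at parameters $\tau_1\le\dots\le\tau_d$, such that $\|v_k\|\le Q$, $|\varphi(v_k)|\le Q\tau_k$, and

$$v\in\operatorname{span}\{v_k:\tau_k/2\le\varphi(v)\}\qquad\text{for all }v\in X_\varphi.\tag{9}$$

We now return to the Euclidean norm. Let $V_k=\operatorname{span}(v_1,\dots,v_k)$. Using the Hermite normal form, compute a basis $b_1,\dots,b_d$ of $\mathbb Z^d$ whose first $k$ vectors span $V_k$ for each $k$. Then $v_k^*$ is a nonzero integer multiple of $b_k^*$. So the numbers $\beta_k=\|b_k^*\|$ are at most $Q$, and their product is $1$. Put $t_k=\lfloor\log(Q^3/\beta_k)\rfloor+1$, so that $\sum_kt_k\le3d^2+d$.

Let $A_k$ consist of $b_k,2b_k,\dots,2^{t_k-1}b_k,-2^{t_k}b_k$, each reduced modulo $\mathbb Z^d\cap V_{k-1}$ by nearest-plane rounding, see Babai [1]. The component of each entry in $V_{k-1}$ then has norm at most $dQ$.

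Every $v\in X_\varphi\cap V_j$ lies in $\Sigma(A_1)+\dots+\Sigma(A_j)$. To see this, go through $k=j,\dots,1$. If the current remainder lies in $zb_k+V_{k-1}$, then

$$|z|\beta_k\le\sqrt d+(3d^2+2d)\,dQ\le Q^3.$$

Hence $|z|<2^{t_k}$, and subtracting a subset sum of $A_k$ moves the remainder into $V_{k-1}$. By (9), the blocks $(\tau_k/2,\,0,\,\varphi(A_k))$ satisfy condition (i) of lemma 2.

For condition (ii), take $P_k=2^{t_k}Q^3$, and let $\mu_k$ be the norm of $\varphi$ restricted to $V_k$. We have

$$|\varphi(b_k^*)|\le|\varphi(v_k^*)|\le Q(\tau_k+\mu_{k-1}),\qquad \mu_k\le\mu_{k-1}+2^{t_k}|\varphi(b_k^*)|,$$

$$\sum_{a\in A_k}|\varphi(a)|\le2^{t_k+1}|\varphi(b_k^*)|+(t_k+1)\,dQ\,\mu_{k-1}.$$

Assume inductively that $\mu_{k-1}\le M_{k-1}$. Then $|\varphi(b_k^*)|\le3Q\max\{M_{k-1},\tau_k/2\}$. It follows that $\mu_k\le M_k$ and $M_{k-1}+\sum_{a\in A_k}|\varphi(a)|\le M_k$, which proves (ii).

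Lemma 2 applies with $J=d$ and $m=O(d^2)$. □

## 5 A Matching Lower Bound

We use the Möbius function construction of Lindström [13] to produce unused capacities of many orders of magnitude, in the spirit of Goldmann's example. One further item prevents a reformulation from saving items by changing profits.

**Theorem 3.** *For every $n\ge3$ there is a KPC with $n$ items and integer data of $O(n\log n)$ bits each, all of whose exact reformulations have at least $\frac12n\log n-O(n)$ additional items.*

*Proof.* For $j=0,\dots,n-2$, let $B_j$ be the set of positions of the ones in the binary expansion of $j$. This family is closed under taking subsets, and $B_i\subseteq B_j$ implies $i\le j$. Put $\Omega=8n^3$. For a 0-1 function $f$ on the family define

$$\mu_j(f)=\sum_{B\subseteq B_j}(-1)^{|B|}f(B),\qquad\psi(f)=-\mu_0(f)+\sum_{j=1}^{n-2}\Omega^j\mu_j(f).$$

The coefficient of $f(B_i)$ in $\psi$ is positive for even $|B_i|$ and negative for odd $|B_i|$. Let $w_i$ be its absolute value, and let $C$ be the sum of the positive coefficients. Identify $f$ with the selection given by $x_i=1-f(B_i)$ for even $|B_i|$ and $x_i=f(B_i)$ for odd $|B_i|$. This selection has weight $C-\psi(f)$.

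Add an $n$-th item of weight $C$. Set $b=u=C$, $l=0$, $c=1$, and all profits equal to $1$.

Consider an exact reformulation. We may assume that it has at most $n^2$ additional items. Together with the last item, $f\equiv0$ weighs $2C$ and is feasible, while $f\equiv1$ weighs $2C+1$ and is not. So the capacity is $2C+\eta$ with $0\le\eta<1$.

Let $G(t)$ be the largest profit of additional items of total weight at most $t+\eta$. If $t=\psi(f)\ge0$, then adding the last item to $f$ changes $F$ by $1-(C-t)$. Exactness gives

$$G(t)=G(t+C)+t+\text{const}.$$

As $G$ is nondecreasing, it is strictly increasing on the nonnegative values of $\psi$. Hence:

$(*)$ For any two values $0\le t<t'$ of $\psi$, some set of additional items has weight in $(t+\eta,\,t'+\eta]$.

Say that an additional item has *level* $j$ if its weight lies in $(2n\Omega^{j-1},2n\Omega^j]$. Fix $j$ with $|B_j|\ge2$, and list the $N=2^{|B_j|-1}$ subsets of $B_j$ of even size. For $k=0,\dots,N$, let $f_k(B)=1$ exactly if $B\cap B_j$ is among the first $k$ of them.

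Then $\mu_j(f_k)=k$. For $i>j$ we have $\mu_i(f_k)=0$, because toggling an element of $B_i\setminus B_j$ pairs off the terms. Since $|\mu_i(f_k)|\le n$ for all $i$,

$$|\psi(f_k)-k\Omega^j|\le2n\Omega^{j-1}\le\Omega^j/8.$$

Thus $0=\psi(f_0)<\psi(f_1)<\dots<\psi(f_N)$, with gaps of at least $\frac34\Omega^j$.

Apply $(*)$ to $\psi(f_{k-1})$ and $\psi(f_k)$ for $k=2,4,\dots,N$, and include the empty set. We obtain $N/2+1$ sets of additional items. Their weights are at most $2n\Omega^j$ and differ pairwise by at least $\frac34\Omega^j$. All items lighter than level $j$ together weigh at most $2n^3\Omega^{j-1}=\Omega^j/4$. So any two of these sets differ in an item of level $j$, and there are at least $\lceil\log(N/2+1)\rceil=|B_j|-1$ such items.

Finally, position $i$ belongs to at least $(n-1-2^i)/2$ of the sets $B_j$. Summing over all $i$ with $2^i\le n-1$ gives $\sum_j(|B_j|-1)\ge\frac12n\log n-O(n)$. □

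## 6 Conclusions and Outlook

Let $m(n)$ be the least number such that every KPC with $n$ items has an exact reformulation with at most $m(n)$ additional items. Theorems 1 and 3 give

$$\tfrac12n\log n-O(n)\;\le\;m(n)\;\le\;\tfrac12n\log n+O\big(n\sqrt{\log n\log\log n}\big).$$

We draw three conclusions.

- Once the grid is abandoned, the coding approach of [2] is exact for all real data, with a number of items bounded in terms of $n$ alone.
- Its plain form is asymptotically optimal in the worst case. Changing profits or capacity does not improve the leading constant.
- For rational data, $O(n^2)$ items can be found in polynomial time. For integer data with small $u-l$, the ordinary binary code remains the shorter choice.

Two questions are left open. The first is whether polynomial time allows $O(n^{2-\varepsilon})$ items for some $\varepsilon>0$. The second is how many items are needed if the original weights may be changed too, a case that theorem 3 does not cover.
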